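# Volumetric Path and Repeated Constraints: Sharp Limits on Attraction and Bending

Claude

*Autonomous unpublished manuscript*

## Abstract

Nematollahi and Terlaky observed that a redundant constraint may attract the volumetric center instead of repelling it. We ask how much one constraint can do if it may be repeated arbitrarily often. For a polytope in $\mathbb R^n$, adding copies of a valid inequality divides the distance from the volumetric center to its hyperplane by at most $2-1/n$, and this is sharp for every $n\ge2$. On a fixed combinatorial $n$-cube with a fixed objective and $k<n$ distinct redundant inequalities, the volumetric path visits sufficiently small neighborhoods of at most $2^k$ non-optimal vertices, whatever the multiplicities. The Klee-Minty cube attains this bound. We also determine, asymptotically in the number of inequalities, how unevenly the volumetric center can divide a chord.

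## Introduction

The cubes of Klee and Minty [8] are the classical hard instances for the simplex method in linear optimization. They also became hard instances for interior point methods when Deza, Nematollahi, Peyghami and Terlaky [5] showed that many copies of $n$ redundant inequalities force the *central path* to pass near every vertex. The construction was tightened in [6, 10].

The *volumetric barrier* of Vaidya [13] responds more weakly to redundancy. Nematollahi and Terlaky [11] presented a planar Klee-Minty construction for the corresponding *volumetric path*, and numerical evidence in dimension three. They noted that, on a segment, $h$ copies of a bound move the volumetric center only as far as $h^{1/3}$ copies move the analytic center. They also found experimentally that a redundant constraint can pull the volumetric center toward itself.

Later, Mut and Terlaky [9] studied level sets and the limit point of the volumetric path. Allamigeon, Gaubert and Vandame [1] proved exponential iteration lower bounds for all self-concordant barriers, using polytopes that degenerate with a parameter. These results do not bound the effect of redundancy on a given polytope.

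We ask *what a constraint can do to the volumetric center and path when its multiplicity is unrestricted*, and we give three sharp answers.

- **Attraction.** Copies of one valid inequality can almost halve the distance from the center to its hyperplane, but cannot halve it. The best factor in dimension $n\ge2$ is $2-1/n$. It is approached even by repeating a facet.
- **Repulsion.** With $N$ inequalities, counted with multiplicity, the center divides every chord in a ratio $O(nN^{1/3})$. We find the exact leading constant for each $n$ as $N\to\infty$. The self-concordance theory of [12] gives $O(n\sqrt N)$; see [2] for related ellipsoidal approximations.
- **Bending.** On a fixed combinatorial cube, and for sufficiently small neighborhoods, repeating facets lets the volumetric path visit at most one non-optimal vertex. Each distinct redundant inequality doubles this bound. Thus visiting all vertices of the Klee-Minty cube in this sense requires $n$ distinct redundant inequalities, the number used in [11]. We also prove a bound for neighborhoods of fixed size.

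The first and third answers come from one inequality comparing Dikin ellipsoids. It is an analog of the bound on the sum of semi-axes in Ball's treatment of John's ellipsoid [3], and we derive it from the operator Jensen inequality.

## 1 Descriptions and Barriers

In this section, we fix the notation and collect the standard facts that we need. The all-one vector is $e$, and the unit vectors are $e_1,\dots,e_n$.

Let $P\subset\mathbb R^n$ be a polytope with nonempty interior. A *description* of $P$ is a finite system
$$s_i(x)=a_i^Tx-b_i\ge0,\qquad a_i\ne0,$$
with solution set $P$, in which inequality $i$ is repeated $h_i\ge1$ times. We write $N=\sum_i h_i$. The logarithmic barrier, its Hessian and the volumetric barrier are
$$F(x)=-\sum_i h_i\ln s_i(x),\qquad H(x)=\sum_i\frac{h_i\,a_ia_i^T}{s_i(x)^2},\qquad V(x)=\frac12\ln\det H(x).$$
Positive multiples of the same inequality may be merged or kept apart without changing $H$. A description *has $k$ redundant inequalities* if, after merging, it consists of the facet inequalities and $k$ others. Multiplicities, including those of the facets, play no part in this count.

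The *leverage* of inequality $i$ is
$$\sigma_i(x)=\frac{h_i\,a_i^TH(x)^{-1}a_i}{s_i(x)^2}.$$
If $H_J$ is the part of $H$ coming from an index set $J$, then $0\preceq H^{-1/2}H_JH^{-1/2}\preceq I$. Taking traces gives
$$\sum_i\sigma_i=n,\qquad \sum_{i\in J}\sigma_i\le\operatorname{rank}\{a_i:i\in J\}.\tag{1}$$

The function $V$ is strictly convex, tends to infinity at the boundary of $P$, and has gradient $-\sum_i\sigma_ia_i/s_i$; see [13]. Fix an objective $c\neq0$, to be minimized. For $0<\mu\le\infty$, the *$\mu$-center* is the minimizer of $c^Tx/\mu+V(x)$. These points form the *volumetric path*, and $\mu=\infty$ gives the *volumetric center*. Replacing $V$ by $F$ gives the central path and the analytic center.

Multiplying the optimality condition of a $\mu$-center $x$ by $z-x$, we obtain
$$\sum_i\sigma_i(x)\frac{s_i(z)}{s_i(x)}=n+\frac{c^T(z-x)}{\mu}\qquad\text{for all }z\in\mathbb R^n.\tag{2}$$

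We fix the scaling of the facet inequalities of $P$. A path *$\delta$-visits* a vertex $v$ if, at one of its points, all facet inequalities active at $v$ have slack less than $\delta$.

For $0<\tau<1/2$, the *Klee-Minty problem* is
$$\begin{array}{ll}\min& x_n\\ \text{subject to}& s_j=x_j-\tau x_{j-1}\ge0,\quad \bar s_j=1-x_j-\tau x_{j-1}\ge0,\quad j=1,\dots,n,\end{array}$$
where $x_0=0$. We call $s_j=0$ and $\bar s_j=0$ the lower and upper facets of *level* $j$. The feasible region is a combinatorial cube contained in $[0,1]^n$, and the origin is its only optimal point.

## 2 Effects of Repetition and Examples

In this section, we contrast the two barriers and give examples that will turn out to be extremal. The following lemma identifies the limits of $\mu$-centers under heavy repetition.

**Lemma 2.1.** *Fix the inequalities of a description and let $h_i=g^{\nu_i}$, with integers $\nu_i\ge0$. Let $B$ consist of $n$ inequalities with linearly independent normals, whose exponents are strictly larger than all the other exponents. For fixed $\mu\in(0,\infty]$ and $g\to\infty$, the $\mu$-center converges to the unique minimizer over $P$ of*
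$$\Phi(x)=\frac{c^Tx}{\mu}-\sum_{i\in B}\ln s_i(x).$$

*Proof.* By the Cauchy–Binet formula,
$$\det H=\sum_{|C|=n}\det(a_i:i\in C)^2\prod_{i\in C}\frac{h_i}{s_i^2}.$$
The term $C=B$ has strictly the highest degree in $g$. Up to an additive constant, $c^Tx/\mu+V$ therefore equals $\Phi+\varepsilon_g$, where $\varepsilon_g\ge0$ and $\varepsilon_g\to0$ pointwise in the interior.

The $\mu$-center $x_g$ satisfies $\Phi(x_g)\le\Phi(z)+\varepsilon_g(z)$ for every interior point $z$. Since $\Phi:P\to(-\infty,\infty]$ is continuous, every cluster point of $(x_g)$ minimizes $\Phi$ over $P$. Strict convexity gives uniqueness. ∎

**1. The logarithmic barrier never attracts.** Add $h'$ copies of an inequality $s\ge0$. Let $x,y$ be the old and new points of the central path for the same $\mu$, and put $q_i=s_i(y)/s_i(x)$. For $F$, identity (2) holds with $h_i,N$ in place of $\sigma_i,n$. Adding its old and new versions gives
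$$\sum_ih_i\left(q_i+\frac1{q_i}\right)+h'\,\frac{s(x)}{s(y)}=2N+h'.$$
Hence $s(x)\le s(y)$.

**2. Even a facet can attract the volumetric center.** Let $n\ge2$, $D=n/(n-1)$ and $K\in\{0,2\}$. Consider
$$0\le x_j\le x_n\quad(j<n),\qquad x_n\le1,\qquad s(x)=D-x_n-K(x_n-x_1)\ge0.$$
The last inequality is redundant for $K=0$ and defines a facet for $K=2$. Give multiplicity $g^3$ to each $x_j\ge0$, multiplicity $g$ to $x_n\le1$, and multiplicity one to the rest. By Lemma 2.1, the volumetric center tends to the maximizer of $x_1\cdots x_{n-1}(1-x_n)$, which is $\frac{n-1}{n}e$.

Now raise the multiplicity of $s\ge0$ to $g^2$. The center tends to the maximizer of $x_1\cdots x_{n-1}s(x)$. This product is at most $x_n^{n-1}(D-x_n)$, which increases on $[0,1]$, so the maximizer is $e$. The ratio of the old slack to the new slack tends to
$$\frac{D-(n-1)/n}{D-1}=2-\frac1n.$$

**3. Other points of the path can be attracted more strongly.** Take $P=[0,1]^n$, $c=e$ and $\mu=1/2$. Give multiplicity $g$ to $x_1\ge0$, multiplicity $g^2$ to the other lower bounds, and multiplicity one to the upper bounds. The first coordinate of the $\mu$-center tends to $1/2$.

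After adding $g^2$ copies of $s=x_1+1/2\ge0$, it tends to the minimizer of $2x_1-\ln(x_1+1/2)$ on $[0,1]$, which is $0$. The ratio of the slacks tends to $2$.

**4. Repulsion in a simplex.** Take $h\ge1$ copies of each $x_j\ge0$, one copy of $e^Tx\le1$, and $h'\ge0$ copies of $e^Tx\le D$, where $D>1$. By symmetry, the volumetric center has the form $(t/n)e$. Along this line,
$$V=\text{const}-(n-1)\ln t+\frac12\ln\left(\frac{hn}{t^2}+\frac1{(1-t)^2}+\frac{h'}{(D-t)^2}\right).$$
Put $T=t/(1-t)$ and $a=t/(D-t)$. The derivative vanishes exactly when
$$T^2(T-n+1)=hn^2+h'a^2(n-1-a).\tag{3}$$
The center divides the chord from $0$ to $e/n$ in the ratio $T:1$.

For $n\ge2$ we can arrange that $a=2(n-1)/3$. Indeed, solve (3) with this $a$ for $T\ge n$, and set $t=T/(1+T)$ and $D=t(1+1/a)$. Then $D>1$ because $a<T$.

**5. Repeating one facet can bend the central path through half of a cube.** Let $n\ge2$ and write $x=(x',x_n)$. Gärtner, Helbling, Ota and Takahashi [7, Section 4.3] give a vector $w$ such that each vertex $v'$ of the Klee-Minty $(n-1)$-cube uniquely minimizes $w^Tx'+2\tau p\,x_{n-1}$ for some real $p=p(v')$. Subtracting a multiple of $e_{n-1}$ from $w$ makes all these $p$ positive.

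On the Klee-Minty $n$-cube, use the objective $c^Tx=w^Tx'+s_n$ and repeat only the facet $s_n\ge0$, $g$ times. The vertex $v$ above $v'$ on the facet $\bar s_n=0$ is non-optimal and uniquely minimizes $w^Tx'-ps_n$. By convexity, it uniquely minimizes $c^Tx-\rho\ln s_n$ for $\rho=(1+p)s_n(v)$.

At $\mu=\rho/g$, the remaining terms of $c^Tx+\mu F$ are nonnegative and tend to zero pointwise. As in Lemma 2.1, the corresponding point of the central path tends to $v$. Hence, for any $\delta>0$ and large $g$, the central path $\delta$-visits $2^{n-1}$ non-optimal vertices.

## 3 Main Results

In this section, we state the bounds on attraction, repulsion and bending. The first holds for an arbitrary batch of added inequalities. These may be redundant, duplicate old ones, or cut the polytope.

**Theorem 3.1.** *Add a nonempty family of inequalities $s_j\ge0$, $j\in J$, with arbitrary multiplicities, to a description of a polytope in $\mathbb R^n$, keeping the interior nonempty. Let $x,y$ be the old and new $\mu$-centers for the same $c$ and $\mu$. Let $\theta_j$ be the leverage of the added inequality $j$ at $y$ in the new description. Then*
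$$\sum_{j\in J}\theta_j\frac{s_j(x)}{s_j(y)}<2\sum_{j\in J}\theta_j .$$
*For the volumetric centers, that is, for $\mu=\infty$,*
$$\sum_{j\in J}\theta_j\frac{s_j(x)}{s_j(y)}\le\Big(2-\frac1n\Big)\sum_{j\in J}\theta_j .$$
*In particular, adding copies of a single inequality $s\ge0$ gives $s(x)<2s(y)$, and $s(x)\le(2-1/n)s(y)$ for the volumetric centers. Neither constant can be lowered for any $n\ge2$.*

The second result extends the cube-root behavior on a segment [11] to all polytopes. Let $T(n,N)$ be the supremum of the ratios in which the volumetric center divides a chord through it. The supremum is taken over all $n$-dimensional polytopes and all descriptions with $N$ inequalities, counted with multiplicity.

**Theorem 3.2.** *Let $N\ge n+1$ and $\kappa_n=\max\{n,\,4(n-1)^3/27\}$. Then*
$$\big(\kappa_n(N-n-1)\big)^{1/3}\le T(n,N)\le n-1+\big(\kappa_n(N-1)\big)^{1/3}.$$

The third result shows that multiplicity cannot replace distinct hyperplanes.

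**Theorem 3.3.** *For every polytope $P\subset\mathbb R^n$ and objective $c\ne0$ there is a $\delta_0>0$ such that the following hold for $0<\delta\le\delta_0$, $0\le k\le n$, and every description of $P$ with at most $k$ redundant inequalities.*

- *(i) There are $n-k$ facets none of whose non-optimal vertices is $\delta$-visited by the volumetric path.*
- *(ii) If $P$ is a combinatorial cube, the volumetric path $\delta$-visits at most $2^k$ non-optimal vertices.*

*Conversely, for every $0<\tau<1/2$, $0\le k\le n$ and $\delta>0$, the Klee-Minty problem has a description with $k$ redundant inequalities whose volumetric path $\delta$-visits at least $\min\{2^k,2^n-1\}$ non-optimal vertices.*

The threshold $\delta_0$ depends neither on the redundant hyperplanes nor on the multiplicities. By Example 5, statement (ii) fails exponentially for the central path already at $k=0$.

For $k=n$, the converse gives the visits to all vertices anticipated in [11]. We make no claim about the course of the path between these visits or about the size of the multiplicities.

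For the Klee-Minty problem, an obstruction persists when $\delta$ does not shrink with the dimension. Let $E(\eta)=-\eta\log_2\eta-(1-\eta)\log_2(1-\eta)$.

**Theorem 3.4.** *Assume that $\tau+\delta<1/2$ and $\eta=2\delta/(1-\tau)\le1/2$. For every description of the Klee-Minty problem with at most $k$ redundant inequalities, the volumetric path $\delta$-visits at most*
$$n\,2^{\,k+1+E(\eta)n}$$
*non-optimal vertices. If it $\delta$-visits all vertices, then $k\ge(1-E(\eta))n-2$.*

For the values $\tau=\delta=0.1$ used in [11], visiting all vertices requires $k\ge0.23\,n-2$.

## 4 Proofs

In this section, we first compare the Hessian at a $\mu$-center with the Hessian at any other interior point. We then prove the theorems in order.

### 4.1 Comparison of Dikin ellipsoids

We use the following case of the operator Jensen inequality of Davis and Choi; see [4, Section 2.7]. If $U^TU=I$ and $Y$ is positive definite, then
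$$(U^TYU)^p\preceq U^TY^pU\qquad\text{for }p\in[-1,0]\cup[1,2].\tag{4}$$

Let $x$ be a $\mu$-center and $z$ an interior point. A linear change of coordinates changes $V$ by a constant and preserves slacks and leverages. We may therefore assume that $H(x)=I$. Put
$$v_i=\frac{\sqrt{h_i}\,a_i}{s_i(x)},\qquad q_i=\frac{s_i(z)}{s_i(x)},\qquad X=H(z)^{1/2}.$$
Then $\sum_iv_iv_i^T=I$, $\|v_i\|^2=\sigma_i(x)$ and $X^2=\sum_iq_i^{-2}v_iv_i^T$.

**Lemma 4.1.** *With this notation,*
$$\operatorname{tr}X^{-1}\le n+\frac{c^T(z-x)}\mu,\qquad X^3\preceq\sum_iq_i^{-3}v_iv_i^T.$$

*Proof.* Apply (4) to the matrix $U$ with rows $v_i^T$ and to $Y=\operatorname{diag}(q_i^{-2})$. The choice $p=3/2$ gives the second claim. The choice $p=-1/2$ gives $X^{-1}\preceq\sum_iq_iv_iv_i^T$. Taking traces and using (2) gives the first. ∎

Thus, if the Dikin ellipsoid $\{u:u^THu\le1\}$ at the volumetric center is the unit ball, the semi-axes of the Dikin ellipsoid at any other point sum to at most $n$.

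**Lemma 4.2.** *Let $x$ lie on the volumetric path, and let $z$ be an interior point with $c^Tz\le c^Tx$. If $\eta>0$ and $s_i(x)\le\eta\,s_i(z)$ for all $i$ in an index set $A$, then*
$$\sum_{i\in A}\sigma_i(z)\le\eta n.$$

*Proof.* Normalize as above, and rotate so that $X=\operatorname{diag}(\xi_1,\dots,\xi_n)$. The matrix $G=\sum_{i\in A}q_i^{-2}v_iv_i^T$ satisfies $G\preceq X^2$ and $G\preceq\eta^2I$. Hence $G_{ll}\le\min\{\xi_l^2,\eta^2\}\le\eta\xi_l$. By Lemma 4.1,
$$\sum_{i\in A}\sigma_i(z)=\operatorname{tr}(X^{-2}G)\le\eta\operatorname{tr}X^{-1}\le\eta n.\qquad∎$$

### 4.2 Proof of Theorem 3.1

Use the notation of Section 4.1 for the old description, with $z=y$. Let $M\succeq X^2$ be the Hessian of the new logarithmic barrier at $y$. Define
$$W=XM^{-1}X,\qquad \Theta=\sum_{j\in J}\theta_j,\qquad R=\sum_{j\in J}\theta_j\frac{s_j(x)}{s_j(y)},\qquad\gamma=\frac{c^T(y-x)}\mu.$$
Then $0\prec W\preceq I$. In the new description, the old inequality $i$ has leverage $q_i^{-2}v_i^TM^{-1}v_i$ at $y$. Summing these leverages gives $\operatorname{tr}W=n-\Theta$.

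Identity (2) for the new $\mu$-center $y$, evaluated at the point $x$, reads
$$\operatorname{tr}\Big(M^{-1}\sum_iq_i^{-3}v_iv_i^T\Big)+R=n-\gamma.$$
Since $\operatorname{tr}(M^{-1}X^3)=\operatorname{tr}(WX)$, Lemma 4.1 yields
$$\operatorname{tr}X^{-1}\le n+\gamma,\qquad \operatorname{tr}(WX)+R\le n-\gamma.\tag{5}$$

Let $\rho_1,\dots,\rho_n\in(0,1]$ be the eigenvalues of $W^{1/2}$, and let $\omega$ be their sum. Note that $\sum_l(1-\rho_l^2)=\Theta>0$. The Cauchy–Schwarz inequality for the matrices $X^{-1/2}$ and $X^{1/2}W^{1/2}$ gives
$$\omega^2\le\operatorname{tr}X^{-1}\cdot\operatorname{tr}(WX).\tag{6}$$
In particular, $\operatorname{tr}X^{-1}+\operatorname{tr}(WX)\ge2\omega$. Adding the two inequalities in (5), we obtain
$$R\le2\sum_l(1-\rho_l)<2\sum_l(1-\rho_l^2)=2\Theta.$$
The inequality is strict because some $\rho_l$ lies in $(0,1)$.

If $\mu=\infty$, then $\gamma=0$, and (5) and (6) give
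$$R\le n-\frac{\omega^2}{n}=\frac1n\sum_{l,l'}(1-\rho_l\rho_{l'}).$$
The terms with $l=l'$ sum to $\Theta$. For $l\ne l'$,
$$1-\rho_l\rho_{l'}\le(1-\rho_l)+(1-\rho_{l'})\le(1-\rho_l^2)+(1-\rho_{l'}^2),$$
so these terms sum to at most $2(n-1)\Theta$. Therefore $R\le(2-1/n)\Theta$.

Examples 2 and 3 show that both constants are best possible. ∎

### 4.3 Proof of Theorem 3.2

Let $x$ be the volumetric center, and let a chord have endpoints $x+d$ and $x-d/T$. Put $u_i=a_i^Td/s_i(x)$. Feasibility of the first endpoint gives $u_i\ge-1$ for all $i$. An inequality active at the second endpoint has $u_i=T$.

By the Cauchy–Schwarz inequality, $\sigma_i(x)\ge h_iu_i^2/Q$, where $Q=d^TH(x)d=\sum_ih_iu_i^2$. Identity (2) at $z=x+d$ now gives
$$n=\sum_i\sigma_i(x)(1+u_i)\ge\frac1Q\sum_ih_iu_i^2(1+u_i).$$
Equivalently,
$$\sum_ih_iu_i^2(u_i-n+1)\le0.$$
Counted with multiplicity, this sum has $N$ terms, one of which is $T^2(T-n+1)$. The maximum of $u^2(n-1-u)$ over $u\ge-1$ is attained at $u=-1$ or at $u=2(n-1)/3$, and equals $\kappa_n$. Hence
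$$T^2(T-n+1)\le\kappa_n(N-1).$$
For $T\ge n-1$, the left side is at least $(T-n+1)^3$. This proves the upper bound.

For the lower bound, use Example 4 with $h'=N-1-hn$, choosing $a=2(n-1)/3$ whenever $h'>0$.

- If $n\le4$, then $\kappa_n=n$, and we take $h=\lfloor(N-1)/n\rfloor$. For $n=1$ this gives $h'=0$.
- If $n\ge5$, then $\kappa_n=4(n-1)^3/27$, and we take $h=1$.

In both cases the right side of (3) is at least $\kappa_n(N-n-1)$, and its left side is at most $T^3$. ∎

### 4.4 Proof of Theorem 3.3

*The upper bounds.* Let $P$ have $m$ facets. Choose an interior point $z$ whose objective value is smaller than that of every non-optimal vertex. As $\delta\to0$, the set of points of $P$ with slack less than $\delta$ in all facets through a vertex $v$ shrinks to $v$. We can therefore choose $\delta_0>0$, independently of the description, so that:

- $\delta_0\le s_i(z)/(mn)$ for every facet $i$;
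- every point $x$ realizing a $\delta_0$-visit to a non-optimal vertex satisfies $c^Tx\ge c^Tz$.

Consider a merged description with at most $k$ redundant inequalities. Call a facet *heavy* if $\sigma_i(z)\ge1/m$. The other facets have total leverage less than $1$ at $z$. By (1), the redundant inequalities have total leverage at most $k$. The heavy facets thus have total leverage greater than $n-k-1$. Each has leverage at most $1$, so there are at least $n-k$ of them.

Suppose that a point $x$ of the volumetric path realizes a $\delta$-visit to a non-optimal vertex of a heavy facet $i$. Lemma 4.2, with $A=\{i\}$ and $\eta=s_i(x)/s_i(z)$, gives
$$s_i(x)\ge\frac{s_i(z)}{mn}\ge\delta_0\ge\delta,$$
a contradiction. This proves (i).

In a combinatorial cube, no vertex avoids two opposite facets. If $n-k$ facets contain no opposite pair, exactly $2^k$ vertices avoid them all. This proves (ii).

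*The construction.* As in [10, 11], we use redundant hyperplanes parallel to the coordinate hyperplanes. Let $r=n-k$ and $d_j=(4/\tau)^{n-j}$. Add the inequalities $d_j+x_j\ge0$ for $r<j\le n$. Let $B$ consist of the inequalities with slacks
$$\bar s_j\quad(1\le j<r),\qquad s_r\quad(\text{if }r\ge1),\qquad d_j+x_j\quad(r<j\le n).$$
Their normals form a nonsingular triangular matrix. Give them multiplicity $g$, and give all other inequalities multiplicity one. Let $\Psi$ be the sum of the negative logarithms of these $n$ slacks.

Consider the $2^k$ vertices that lie on the lower facets of the levels $j<r$ and, if $r\ge1$, on the upper facet of level $r$. For $r\ge1$ they have $r$-th coordinate $1$, so they are non-optimal. For $r=0$ they are all the vertices. By Lemma 2.1, it suffices to show that each such vertex $v$ minimizes $x_n/\mu+\Psi(x)$ over the cube for some $\mu>0$. One sufficiently large $g$ then serves all of them.

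Put $\epsilon_j=1$ if $v$ lies on the lower facet of level $j$, and $\epsilon_j=-1$ otherwise. The active normals are $\epsilon_je_j-\tau e_{j-1}$, with $e_0=0$. Writing $p_{n+1}=1/(\tau\mu)$, the sufficient optimality conditions ask for multipliers $p_1,\dots,p_n\ge0$ with
$$\partial_j\Psi(v)+\tau p_{j+1}=\epsilon_jp_j,\qquad j=1,\dots,n.\tag{7}$$
All slacks in $B$ are positive at $v$, and
$$\partial_j\Psi(v)=\begin{cases}1+\tau,&j<r,\\-1,&j=r,\\-f_j,&j>r,\end{cases}\qquad\text{where } f_j=\frac1{d_j+v_j}\in\Big[\frac1{2d_j},\frac1{d_j}\Big].$$

Start from $p_{r+1}=1/d_r$ and define
$$p_{j+1}=\frac{f_j+\epsilon_jp_j}{\tau},\qquad j=r+1,\dots,n.$$
We have $0<p_{r+1}<1/(2d_{r+1})$. If $0<p_j<1/(2d_j)$, then $p_j<f_j$, and so
$$0<p_{j+1}<\frac2{\tau d_j}=\frac1{2d_{j+1}}.$$
By induction, $p_{r+1},\dots,p_{n+1}$ are positive. The last of them defines $\mu$.

If $r\ge1$, set $p_r=1-\tau p_{r+1}$, which is positive because $p_{r+1}\le1$. Then set $p_j=1+\tau+\tau p_{j+1}>0$ for $j=r-1,\dots,1$. All the equations (7) now hold. ∎

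### 4.5 Proof of Theorem 3.4

Define the *type* of a non-optimal vertex as the largest level $\ell$ whose upper facet contains it. We show that at most $2^{k+1+E(\eta)n}$ vertices of each type are $\delta$-visited. This implies both claims, since there are $n$ types and $2^{n-1}$ vertices of type $n$.

Fix $\ell$. A point $x$ realizing a $\delta$-visit to a vertex of type $\ell$ satisfies
$$x_n\ge\tau^{n-\ell}x_\ell>\tau^{n-\ell}(1-\tau-\delta).$$
Define $z_j=1/2$ for $j\le\ell$ and $z_j=\tau z_{j-1}+\varepsilon$ for $j>\ell$. Since $1-\tau-\delta>1/2$, a sufficiently small $\varepsilon>0$ makes $z$ an interior point with $z_n\le x_n$ for all such $x$. At $z$, all facets of the levels $1,\dots,\ell$ have slack at least $(1-\tau)/2=\delta/\eta$.

Let $\alpha_j,\beta_j\in[0,1]$ be the leverages at $z$ of the two facets of level $j$ in the merged description. The normals of the levels above $\ell$ lie in the span of $e_\ell,\dots,e_n$. Hence (1) gives
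$$\sum_{j\le\ell}(\alpha_j+\beta_j)\ge n-k-(n-\ell+1)=\ell-k-1.\tag{8}$$

A vertex of type $\ell$ is determined by a choice of one facet at each level $j\le\ell$. If it is $\delta$-visited, Lemma 4.2 shows that the leverages of the chosen facets sum to at most $\eta n$. For any $0<t\le1$, the number $Z$ of visited vertices of type $\ell$ therefore satisfies
$$Z\le t^{-\eta n}\prod_{j\le\ell}\big(t^{\alpha_j}+t^{\beta_j}\big).$$

For $(\alpha,\beta)\in[0,1]^2$ we have
$$t^\alpha+t^\beta\le2\Big(\frac{1+t}2\Big)^{\alpha+\beta}.$$
Indeed, the logarithm of the left side is convex in $(\alpha,\beta)$, that of the right side is affine, and the inequality holds at the four corners. Together with (8), this gives
$$Z\le t^{-\eta n}\,2^\ell\Big(\frac{1+t}2\Big)^{\ell-k-1}\le2^{k+1}\big(t^{-\eta}(1+t)\big)^n.$$
For $t=\eta/(1-\eta)$ we have $t^{-\eta}(1+t)=2^{E(\eta)}$, which completes the proof. ∎

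**Generalization.** The inequalities of Theorem 3.1 also hold when linear inequalities are added to a bounded, strictly feasible linear matrix inequality $S(x)=A_0+\sum_jx_jA_j\succeq0$. Here $V$ is the volumetric barrier associated with $F=-\ln\det S$; see [12].

To see this, apply a congruence so that $S(x)=I$ and $S(y)=\operatorname{diag}(\lambda_a)$. In Sections 4.1 and 4.2, replace the index $i$ by ordered pairs $(a,b)$, with $v_{ab}=((A_j)_{ab})_{j=1}^n$ and $q_{ab}=\sqrt{\lambda_a\lambda_b}$. Differentiating $V$ along the line through $x$ and $y$ gives the two uses of (2), with $q_{ab}$ and $q_{ab}^{-1}$ replaced by $(\lambda_a+\lambda_b)/2$ and $(\lambda_a^{-1}+\lambda_b^{-1})/2$. These are at least $q_{ab}$ and $q_{ab}^{-1}$, respectively. Hence (5) and the rest of the proof remain valid.

## References

[1] X. Allamigeon, S. Gaubert, and N. Vandame: No self-concordant barrier interior point method is strongly polynomial. arXiv:2201.02186 (2022).

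[2] K. M. Anstreicher: Ellipsoidal approximations of convex sets based on the volumetric barrier. *Mathematics of Operations Research* 24 (1999) 193–203.

[3] K. Ball: Ellipsoids of maximal volume in convex bodies. *Geometriae Dedicata* 41 (1992) 241–250.

[4] R. Bhatia: *Positive Definite Matrices*. Princeton University Press (2007).

[5] A. Deza, E. Nematollahi, R. Peyghami, and T. Terlaky: The central path visits all the vertices of the Klee-Minty cube. *Optimization Methods and Software* 21 (2006) 851–865.

[6] A. Deza, E. Nematollahi, and T. Terlaky: How good are interior point methods? Klee-Minty cubes tighten iteration-complexity bounds. *Mathematical Programming* 113 (2008) 1–14.

[7] B. Gärtner, C. Helbling, Y. Ota, and T. Takahashi: Large shadows from sparse inequalities. arXiv:1308.2495 (2013).

[8] V. Klee and G. J. Minty: How good is the simplex algorithm? In: O. Shisha (ed.) *Inequalities III*, Academic Press (1972) 159–175.

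[9] M. Mut and T. Terlaky: On the volumetric path. *Optimization Letters* 6 (2012) 687–693.

[10] E. Nematollahi and T. Terlaky: A simpler and tighter redundant Klee-Minty construction. *Optimization Letters* 2 (2008) 403–414.

[11] E. Nematollahi and T. Terlaky: Volumetric path and Klee-Minty constructions. Manuscript, Advanced Optimization Laboratory, McMaster University.

[12] Yu. Nesterov and A. Nemirovskii: *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM (1994).

[13] P. M. Vaidya: A new algorithm for minimizing convex functions over convex sets. *Mathematical Programming* 73 (1996) 291–341.
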